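\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\tp}{\mathrm{T}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\loss}{\mathcal{L}}

\title{Exponential Lower Bounds in the Depth for Training Deep Neural Networks via Alternating Minimization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Alternating minimization (AM) methods split the layers of a deep neural network with auxiliary variables, and they are widely said to avoid vanishing gradients. We prove that this fails for the standard quadratic penalty formulation. On a deep chain of tanh, ReLU or linear neurons with contracting initial weights of product $P$, proximal block coordinate descent needs at least $P^{-2+o(1)}$ sweeps to train the network. For ReLU and linear neurons the exponent $2$ is exact, while gradient descent needs only $\mathcal{O}(P^{-1})$ steps. During this exponentially long period the penalized objective is $\mathcal{O}(\log k/k)$ after $k$ sweeps, uniformly in the depth. For linear networks of any width, on any data and from contracting orthogonal weights, we show that $k$ iterations of two-block AM with small weight steps reach only the top $\mathcal{O}(\log k)$ layers. With weight decay, even the global minimizers of the penalized objective have exponentially small output, unless the ratio of penalty to decay is exponential in the depth. Finally, capping the weights of the ReLU chain reduces its training time to a polynomial in the depth.
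\end{abstract}

\noindent\textbf{Keywords:} Deep neural networks; Alternating minimization; Vanishing gradient; Convergence rate; Lower bound

\section{Introduction}
\label{intro}
Deep neural networks (DNNs) are usually trained by backpropagation, whose error signal can decay exponentially with the number of layers \cite{Bengio1994}. Alternating minimization (AM)-type methods give each layer its own auxiliary variable and solve local subproblems instead. They include block coordinate descent (BCD) methods for penalty formulations \cite{Carreira2014,Choromanska2019,Lau2018,Qiao2021,Wang2022,Zeng2019} and the alternating direction method of multipliers (ADMM) \cite{Taylor2016,Zeng2021}. A principal reason given for these methods is that they are free of the vanishing gradient problem; see, for example, \cite{Qiao2021,Wang2022,Xu2022,Zeng2019}.

Let $f$ be the penalized objective of a network of depth $N$, and let $\{X_k\}$ be generated by an AM-type algorithm. Xu, Bao and Xing \cite{Xu2022} derived linear or polynomial local rates for $\{f(X_k)\}$ from a $j$-step sufficient decrease condition and the Kurdyka-\L ojasiewicz (KL) property. Such rates depend on $N$ in an unspecified way, and they concern $f$ and not the loss of the network. They therefore leave open whether AM can train a network with vanishing gradients in a number of iterations polynomial in $N$. We study this question under the simplest condition that makes gradients vanish.
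\begin{itemize}
\item[]\textbf{A1.} There exists $\rho\in(0,1)$, independent of $N$, such that each initial weight matrix has spectral norm at most $\rho$.
\end{itemize}

For gradient descent, Shamir \cite{Shamir2019} proved an $e^{\Omega(N)}$ lower bound on linear networks of width one, and the worst KL exponent of deep matrix factorization is $1-1/(2N)$ \cite{Elhishi2026}. For split objectives, the theory so far has mostly pointed the other way. Innocenti et al.\ \cite{Innocenti2024} showed that many flat saddles of deep linear networks become strict once the auxiliary variables are minimized out, which suggests robustness to vanishing gradients. Akiyama \cite{Akiyama2025} proved global convergence of a layerwise method for linearly independent inputs; its auxiliary updates invert the layer above and ignore the penalty of the layer below, so they do not minimize $f$. On the negative side, Goemaere et al.\ \cite{Goemaere2025} found exponential signal decay in the inner iterations for the auxiliary variables at fixed weights, and Liu et al.\ \cite{Liu2025} reweighted the penalties to keep them consistent with the true loss. We know of no earlier superpolynomial lower bound in the depth for the training time of AM.

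The main contribution of this paper is a negative answer to the question above. Theorem \ref{thm:1} shows that the proximal BCD method of \cite{Zeng2019} needs exponentially many sweeps on tanh, ReLU and linear chains. In the last two cases we find the exact exponent, and BCD is quadratically slower than backpropagation. Meanwhile $f(X_k)$ decreases at a rate independent of the depth. Theorem \ref{thm:3} treats linear networks of any width on any data. There the movement of a layer decays exponentially with its distance from the output, for every penalty parameter up to $e^{cN}$. Theorem \ref{thm:4} shows that with weight decay the failure occurs at global minimizers, also for wide nonlinear networks.

The cause is the same in all three results. The top layers learn to amplify, so that a tiny violation of one layer equation produces the labels. The objective then becomes small, and so does the force on the lower layers. Theorem \ref{thm:2} confirms this explanation on ReLU and linear chains: when amplification is forbidden, $\mathcal{O}(N^3)$ sweeps suffice.

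Sect.\ \ref{sec:2} fixes the notation, and Sect.\ \ref{sec:3} describes the algorithms. Sect.\ \ref{sec:4} contains the theorems and their proofs. Sect.\ \ref{sec:5} states what is not covered.

\section{Notations and Definitions}
\label{sec:2}
\textbf{Notations.} We write $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\Vert\cdot\Vert_2$ for the spectral norm, and $\succeq$ for the semidefinite order. On weights and auxiliary variables, subscripts denote layers and superscripts denote iterations. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on the depth, the layer or the iteration. We put $\rho_1=(1+\rho)/2$.

\begin{defn}[Network and training time]\label{defn:1}
Let $V_0\in\mathbb{R}^{d_0\times n}$ be the inputs and $Y\in\mathbb{R}^{d_N\times n}$, $Y\neq0$, the labels. Let $W=(W_1,\ldots,W_N)$ with $W_i\in\mathbb{R}^{d_i\times d_{i-1}}$. The hidden activations are $\sigma_i=\sigma$, $i<N$, and $\sigma_N$ is the identity. The output and the loss of the network are
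\begin{equation*}
\net(W)=W_N\sigma(W_{N-1}\cdots\sigma(W_1V_0)),\qquad \loss(W)=\frac{1}{2n}\Vert\net(W)-Y\Vert^2.
\end{equation*}
The training time of a sequence $\{W^k\}$ is the first $k$ at which $\loss(W^k)$ is at most half the loss $\Vert Y\Vert^2/(2n)$ of the zero output.
\end{defn}

\begin{defn}[Two-splitting objective \cite{Carreira2014,Zeng2019}]\label{defn:2}
For $\gamma>0$ and $X=(W,V)$ with $V=(V_1,\ldots,V_N)$,
\begin{equation}\label{eqn:f}
f(X)=\frac{1}{2n}\Vert V_N-Y\Vert^2+\frac{\gamma}{2}\sum_{i=1}^{N}\Vert V_i-\sigma_i(W_iV_{i-1})\Vert^2.
\end{equation}
We call $V_i-\sigma_i(W_iV_{i-1})$ the residual of layer $i$.
\end{defn}

\begin{defn}[Admissible activation]\label{defn:3}
A continuous nondecreasing function $\sigma$ with $\sigma(0)=0$ is admissible if its restriction to $[0,\infty)$ is $C^2$ and concave, with $\sigma'>0$ and $\sigma'(0)=1$. Then
\begin{equation}\label{eqn:concave}
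z\sigma'(z)\leq\sigma(z)\leq z\qquad(z\geq0).
\end{equation}
It is of ReLU type if moreover $\sigma(z)=z$ for $z\geq0$. The functions $\tanh$ and $\arctan$ are admissible. The identity, ReLU, leaky ReLU and ELU are of ReLU type.
\end{defn}

\begin{defn}[Chain]\label{defn:4}
A chain is a network with $n=d_0=\cdots=d_N=1$, input $v_0=x>0$, label $y>0$ and initial weights $w_i^0\in[\rho_0,\rho]$, where $0<\rho_0\leq\rho<1$. We use lower-case letters for its variables and put $P=\prod_{i=1}^Nw_i^0\in[\rho_0^N,\rho^N]$. We always take $N$ so large that $x\rho_1^N\leq y/4$.
\end{defn}

\section{Typical AM-type algorithms}
\label{sec:3}
We describe three AM-type algorithms for \eqref{eqn:f}, followed by the baseline with which they are compared.

\begin{exam}[Proximal BCD \cite{Zeng2019}]\label{exam:1}
The auxiliary variables are initialized by a forward pass, $V_i^0=\sigma_i(W_i^0V_{i-1}^0)$. One sweep updates the blocks in the order $V_N,W_N,V_{N-1},W_{N-1},\ldots,V_1,W_1$. Each block $Z$ is replaced by a global minimizer of $f+\frac{\alpha}{2}\Vert Z-Z_{\rm old}\Vert^2$, where $\alpha>0$ and the other blocks have their latest values. This is the two-splitting method in the first example of \cite{Xu2022}, with the squared loss and no regularizers.
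\end{exam}

\begin{exam}[Two-block AM \cite{Carreira2014,Innocenti2024}]\label{exam:2}
All auxiliary variables are minimized out together, and then the weights take a gradient step:
\begin{equation*}
V^k=\operatorname*{argmin}_Vf(W^k,V),\qquad W^{k+1}=W^k-\eta_k\nabla_Wf(X_k),\qquad X_k=(W^k,V^k).
\end{equation*}
The step sizes $\eta_k\in(0,\bar\eta]$ are arbitrary subject to
\begin{equation}\label{eqn:armijo}
\frac{\eta_k}{2}\Vert\nabla_Wf(X_k)\Vert^2\leq f(X_k)-f(X_{k+1}).
\end{equation}
We use this method for linear networks, where $V^k$ is unique and backtracking achieves \eqref{eqn:armijo}. It is then also predictive coding with the inference phase run to equilibrium.
\end{exam}

\begin{exam}[Capped BCD]\label{exam:3}
On a chain, run Example \ref{exam:1} with the constraints $|w_i|\leq1$ for $2\leq i\leq N$. The first weight is left free.
\end{exam}

\begin{exam}[Gradient descent]\label{exam:4}
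Consider a chain of ReLU type, with output $o=x\prod_iw_i$. A gradient step on $\loss$ multiplies $w_i$ by $1+\eta(y-o)o/w_i^2$. While all weights are at most $\rho_1$, each increases by at most $\eta xy\rho_1^{N-1}$. Hence the training time is $e^{\Omega(N)}$ for all $\eta\leq e^{o(N)}$, with or without the cap, as in \cite{Shamir2019}.

Now take $\eta=\rho_0^2/(Ny^2)$. If $o\leq y$, the next output satisfies $\log(o^+/o)\leq(y-o)/y\leq\log(y/o)$, so $o^+\leq\min\{y,eo\}$. Also $\sum_iw_i^{-2}\geq N(x/o)^{2/N}\geq cN$, which gives $o^+\geq o+c(y-o)o^2$. Thus $1/o$ decreases by a constant in each step while $o\leq y/2$, and the training time is $\mathcal{O}(P^{-1})$.
\end{exam}

\section{Theoretical analysis}
\label{sec:4}
We begin with the training time of proximal BCD.

\begin{thm}\label{thm:1}
Fix an admissible $\sigma$ and the numbers $x,y,\rho_0,\rho,\alpha,\gamma$, and let $\varepsilon>0$. There exist $C$ and $N_0$ such that on every chain of depth $N\geq N_0$, the iterates of Example \ref{exam:1} satisfy the following.
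\begin{itemize}
\item[(i)] If $1\leq k\leq e^{-\varepsilon N}P^{-2}$, then $0\leq\net(W^k)\leq e^{-\varepsilon N/5}$. Moreover, $w_i^0\leq w_i^k\leq e^{\varepsilon}w_i^0$ in all but the top $C\log(k+2)/\log\log(k+16)$ layers.
\item[(ii)] For the same $k$, $f(X_k)\leq C\log(k+1)/k$.
\item[(iii)] If $\sigma$ is of ReLU type, then $\loss(W^k)\leq CN^2P^{-2}/k$ for each $k\geq1$.
\end{itemize}
In particular, the training time is at least $P^{-2+o(1)}$ as $N\to\infty$, and it equals $P^{-2+o(1)}$ if $\sigma$ is of ReLU type.
\end{thm}

The proof needs Lemmas \ref{lem:1}--\ref{lem:3}. The first is related to the balancedness laws of gradient flow \cite{Arora2018,Du2018}. Here the residuals make each layer grow faster than the one below, and this can be expressed with no discretization error. Put $a=\alpha/\gamma$, $\Delta v_i^k=v_i^k-v_i^{k-1}$ and $\Delta w_i^k=w_i^k-w_i^{k-1}$, and let
\begin{align*}
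z_i^k&=w_i^kv_{i-1}^k,& u_i^k&=\sigma_i(z_i^k),& r_i^k&=v_i^k-u_i^k,\\
\hat z_i^k&=w_i^kv_{i-1}^{k-1},& \hat u_i^k&=\sigma_i(\hat z_i^k),& \hat r_i^k&=v_i^k-\hat u_i^k,
\end{align*}
and $s_i^k=v_i^k-u_i^{k-1}=r_i^{k-1}+\Delta v_i^k$. During sweep $k$, the residual of layer $i$ takes the values $r_i^{k-1},s_i^k,\hat r_i^k,r_i^k$ in turn, and $r_i^0=0$. Define
\begin{equation*}
\omega_i(T)=\sum_{k=1}^Ts_i^kv_i^k,\qquad \pi_i(T)=\sum_{k=1}^Tr_i^ku_i^k,\qquad E_i(T)=\frac12\sum_{k=1}^T\big((r_i^k)^2+(s_i^k)^2\big),
\end{equation*}
and $\Vert r_i\Vert_T^2=\sum_{k=1}^T(r_i^k)^2$. We omit $T$ when it is clear. Since $f(X_0)\leq y^2/2$, the proximal terms give
\begin{equation}\label{eqn:dissipation}
\sum_{k\geq1}\sum_{i=1}^N\big((\Delta v_i^k)^2+(\Delta w_i^k)^2\big)\leq y^2/\alpha.
\end{equation}

\begin{lem}\label{lem:1}
All residuals and $y-v_N$ stay nonnegative, each weight is nondecreasing, and $v_i^k\geq u_i^k\geq v_i^0>0$. Moreover,
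\begin{gather}
\omega_i=\pi_i+E_i+\tfrac12\big((u_i^T)^2-(u_i^0)^2\big),\label{eqn:a}\\
\omega_i+\frac a2\Big((v_i^T)^2-(v_i^0)^2+\sum_{k=1}^T(\Delta v_i^k)^2\Big)=\sum_{k=1}^Tr_{i+1}^kz_{i+1}^k\sigma_{i+1}'(z_{i+1}^k)\leq\pi_{i+1}\quad(i<N),\label{eqn:b}\\
(w_i^T)^2\leq(w_i^0)^2+2\omega_i/a.\label{eqn:c}
\end{gather}
Consequently $\pi_i\leq\omega_i\leq\pi_{i+1}$ and $\sum_{l\leq i}E_l\leq\omega_i$.
\end{lem}
\begin{proof}
Consider one update, and suppose that the signs are as claimed before it. The affected residuals, among which we count $y-v_N$, are continuous monotone functions of the updated variable. They are all nonnegative on a closed interval that contains the old value. For a weight, we keep only the part of this interval to the right of the old value. Projecting an outside point onto the interval increases no residual in absolute value and strictly decreases the proximal term. Hence every minimizer lies in the interval. Induction on $i$ then gives $v_i^k\geq u_i^k\geq v_i^0>0$.

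All arguments of $\sigma$ are therefore positive, and the optimality conditions read
\begin{align}
a\Delta w_i^k&=\hat r_i^k\sigma_i'(\hat z_i^k)v_{i-1}^{k-1},\label{eqn:W}\\
s_i^k+a\Delta v_i^k&=w_{i+1}^k\sigma_{i+1}'(z_{i+1}^k)r_{i+1}^k\quad(i<N),\qquad s_N^k+a\Delta v_N^k=(y-v_N^k)/\gamma.\label{eqn:V}
\end{align}
Summing the identity $2s_i^kv_i^k-2r_i^ku_i^k=(s_i^k)^2+(r_i^k)^2+(u_i^k)^2-(u_i^{k-1})^2$ gives \eqref{eqn:a}. Multiplying \eqref{eqn:V} by $v_i^k$, summing, and using \eqref{eqn:concave} gives \eqref{eqn:b}. Finally, \eqref{eqn:W} and \eqref{eqn:concave} give $aw_i^k\Delta w_i^k\leq\hat r_i^k\hat u_i^k\leq s_i^kv_i^k$, and \eqref{eqn:c} follows.
\end{proof}

Choose $z_*>0$ such that $\sigma(z)\geq z/2$ on $[0,z_*]$. Since $\sigma$ is strictly increasing on $[0,\infty)$ and $u_i^k,\hat u_i^k\leq v_i^k$,
\begin{equation}\label{eqn:down}
\max\{z_i^k,\hat z_i^k\}\leq2v_i^k\quad\text{and}\quad v_{i-1}^k\leq2v_i^k/w_i^k\qquad\text{if }v_i^k\leq z_*/2\text{ or }i=N.
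\end{equation}
Put $K_*=\max\{4,4y/z_*\}$. We call layer $i$ \emph{amplifying} at sweep $k$ if $w_l^k>K_*$ for all $l\geq i$. An amplifying layer stays amplifying. Applying \eqref{eqn:down} from the top down, we get for such a layer
\begin{equation}\label{eqn:amp}
v_{i-1}^k\leq y\prod_{l\geq i}\frac{2}{w_l^k},\qquad \max\{z_i^k,\hat z_i^k\}\leq2y\,2^{i-N}.
\end{equation}

\begin{lem}\label{lem:2}
All $v_i^k,z_i^k,\hat z_i^k$ are at most $C$. For each $T\geq1$,
\begin{gather}
\pi_i\leq C(w_i^T)^2,\qquad E_i\leq C,\qquad \omega_{i+1}\leq(1+C2^{i-N})\omega_i+C,\label{eqn:bounds}\\
Tf(X_T)\leq C\big(1+\min\{N,\omega_N\}\big).\label{eqn:value}
\end{gather}
\end{lem}
\begin{proof}
We first show that for each $K$ there exists $C_K$ such that
\begin{equation}\label{eqn:K}
w_i^T\leq K\quad\Longrightarrow\quad\pi_i(T)\leq C_K.
\end{equation}
Write $\theta_k=(w_i^k)^2-(w_i^{k-1})^2\geq w_i^k\Delta w_i^k$. If $\Delta v_{i-1}^k>0$, then $z_i^k>\hat z_i^k$, so $\sigma_i'(z_i^k)r_i^k\leq\sigma_i'(\hat z_i^k)\hat r_i^k$. By \eqref{eqn:V} and \eqref{eqn:W}, $(1+a)v_{i-1}^{k-1}\Delta v_{i-1}^k\leq a\theta_k$. This also holds if $\Delta v_{i-1}^k\leq0$. Summing and using \eqref{eqn:dissipation},
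\begin{equation}\label{eqn:vw}
(v_{i-1}^T)^2\leq x^2+y^2/\alpha+2(w_i^T)^2.
\end{equation}
Next, consider the part of $f$ formed by the loss term and the penalties of layers $i,\ldots,N$. It starts at most at $y^2/2$ and stays nonnegative. Only the update of $v_{i-1}$ can increase it, and that update changes it by $\frac\gamma2((r_i^k)^2-(\hat r_i^k)^2)$. Hence $\sum_{k\leq T}((\hat r_i^k)^2-(r_i^k)^2)\leq y^2/\gamma$. We also have
\begin{gather*}
2r_i^ku_i^k=2\hat r_i^k\hat u_i^k+(\hat r_i^k)^2-(r_i^k)^2+(\hat u_i^k)^2-(u_i^k)^2,\\
\hat r_i^k\hat u_i^k\leq a\theta_k/\sigma_i'(\hat z_i^k),\qquad(\hat u_i^k)^2-(u_i^{k-1})^2\leq(v_{i-1}^{k-1})^2\theta_k,
\end{gather*}
where the inequalities follow from \eqref{eqn:W}, $\sigma_i(z)\leq z$ and $\sigma_i'\leq1$. Since $u_i^T\geq u_i^0$, summation gives
\begin{equation}\label{eqn:pi}
\pi_i(T)\leq\frac{y^2}{2\gamma}+\sum_{k=1}^T\Big(\frac{a}{\sigma_i'(\hat z_i^k)}+\frac12(v_{i-1}^{k-1})^2\Big)\theta_k.
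\end{equation}
Together with \eqref{eqn:vw}, this proves \eqref{eqn:K}.

If layer $i$ is not amplifying at sweep $k$, then $w_l^k\leq K_*$ for some $l\geq i$. By \eqref{eqn:K} and Lemma \ref{lem:1}, $\pi_i(k)\leq C$ and $w_i^k\leq C$. Then \eqref{eqn:vw} bounds $v_{i-1}^k$, $z_i^k$ and $\hat z_i^k$. For amplifying layers they are bounded by \eqref{eqn:amp}. This proves the first assertion, so all values of $\sigma_i'$ that occur are at least $c$. Now \eqref{eqn:pi} and $w_i^T\geq\rho_0$ give $\pi_i\leq C(w_i^T)^2$.

Since $\hat r_1^k=r_1^k$, \eqref{eqn:W} and \eqref{eqn:dissipation} give $\Vert r_1\Vert_T\leq C$. By \eqref{eqn:V}, there exists $C_1\geq1$ such that
\begin{equation}\label{eqn:up}
r_{i+1}^k\leq C_1\big(r_i^{k-1}+|\Delta v_i^k|\big)/w_{i+1}^k.
\end{equation}
Let $T'\in\{0,\ldots,T\}$ be the last index with $w_{i+1}^{T'}\leq2C_1$. Then $\Vert r_i\Vert_{T'}^2\leq2\pi_{i+1}(T')\leq C$, so $\Vert r_{i+1}\Vert_{T'}\leq C$ by \eqref{eqn:up}. Using \eqref{eqn:up} for $k>T'$ as well, we get $\Vert r_{i+1}\Vert_T^2\leq C+\frac12\Vert r_i\Vert_T^2$. Hence $\Vert r_i\Vert_T\leq C$ for all $i$, and $E_i\leq C$ by \eqref{eqn:dissipation}.

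By \eqref{eqn:a}, $\omega_{i+1}\leq\pi_{i+1}+C$. The sweeps at which layer $i+1$ is not amplifying contribute at most $C$ to $\pi_{i+1}$. At the other sweeps, $z=z_{i+1}^k\leq C2^{i-N}$ and $\sigma_{i+1}(z)\leq z\leq(1+Cz)z\sigma_{i+1}'(z)$. By the equality in \eqref{eqn:b}, these sweeps contribute at most $(1+C2^{i-N})(\omega_i+C)$. This completes \eqref{eqn:bounds}.

Finally, $\{f(X_k)\}$ is nonincreasing. By \eqref{eqn:V} for $i=N$ and \eqref{eqn:dissipation},
\begin{equation}\label{eqn:sumf}
Tf(X_T)\leq\sum_{k=1}^Tf(X_k)\leq C\Big(1+\sum_{i=1}^N\Vert r_i\Vert_T^2\Big).
\end{equation}
The last sum is at most $\min\{CN,2\omega_N\}$, which gives \eqref{eqn:value}.
\end{proof}

We now measure how fast training spreads downward. From here on, constants may depend on $\varepsilon$. Choose $\kappa\in(0,1]$, independent of $N$, so small that
\begin{equation*}
\bar w_i\coloneqq\sqrt{(w_i^0)^2+2\kappa/a}\leq\min\{\rho_1,e^{\varepsilon/8}w_i^0\}.
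\end{equation*}
Let $t_i\in\{1,2,\ldots,\infty\}$ be the first $T$ with $\omega_i(T)>\kappa$. By Lemma \ref{lem:1}, $t_N\leq\cdots\leq t_1$, and $w_l^k\leq\bar w_l$ whenever $l\leq i$ and $k<t_i$. Put
\begin{equation*}
T_*=e^{-\varepsilon N}P^{-2},\qquad J=N-\lfloor\varepsilon'N\rfloor,\qquad\varepsilon'=\min\Big\{\frac12,\frac{\varepsilon}{8\log(1/\rho_0)}\Big\}.
\end{equation*}
Then
\begin{equation}\label{eqn:input}
\prod_{l\leq i}\bar w_l\leq e^{\varepsilon N/8}\rho_0^{i-N}P\leq e^{\varepsilon N/4}P\qquad(i\geq J).
\end{equation}

\begin{lem}\label{lem:3}
Let $N$ be large, $J\leq q\leq N$ and $m=N-q$. If $t_q\leq T_*$, then $t_q\geq C^{-m}m!$.
\end{lem}
\begin{proof}
Let $i\geq J$ and $T\leq\min\{t_i,T_*\}$. For $1\leq k\leq T$ and $l\leq i$ we have $v_l^k\leq s_l^k+\bar w_lv_{l-1}^{k-1}$. Iterating this and using \eqref{eqn:input},
\begin{equation*}
v_i^k\leq\sum_{l\leq i}\rho_1^{i-l}s_l^{k-i+l}+xe^{\varepsilon N/4}P,
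\end{equation*}
where $s_l^k=0$ for $k\leq0$. Now $\omega_i(T)\leq\sum_{k\leq T}(v_i^k)^2$ and $T_*(e^{\varepsilon N/4}P)^2=e^{-\varepsilon N/2}$. For large $N$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eqn:front}
\omega_i(T)\leq C_2\sum_{l\leq i}\rho_1^{i-l}E_l(T)+\frac\kappa4,\qquad C_2=\frac{4}{1-\rho_1}.
\end{equation}
Since $t_q\geq1$, we may assume that $m$ exceeds any given constant. Put $L=\lceil4C_2/(1-\rho_1)\rceil$ and $b=q+L$, so that $t_b\leq t_q$.

At $T=t_b-1$ we have $\sum_{l\leq b}E_l\leq\omega_b\leq\kappa$. Summing \eqref{eqn:front} over $q<i\leq b$ gives $L\omega_q\leq C_2\kappa/(1-\rho_1)+L\kappa/4$. Hence
\begin{equation}\label{eqn:half}
\omega_q(t_b-1)\leq\kappa/2.
\end{equation}

For $i\geq b$, \eqref{eqn:front} at $T=t_i\leq t_b$ gives $\sum_{l\leq i}\rho_1^{i-l}E_l(t_b)\geq3\kappa/(4C_2)$. Summing this over the layers from $b$ to $i$, we obtain
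\begin{equation*}
\omega_i(t_b)\geq\sum_{l\leq i}E_l(t_b)\geq c(i-b+1).
\end{equation*}
By \eqref{eqn:b} and \eqref{eqn:bounds}, $(w_i^k)^2\geq c(i-b)$ for $i>b$ and $k\geq t_b$. So there is a constant $L'$ such that all layers above $b+L'$ are amplifying at these sweeps, and \eqref{eqn:amp} gives $v_{b+L'}^k\leq C^m/\sqrt{m!}$. For large $m$ this is so small that \eqref{eqn:down}, with $w_i^k\geq\rho_0$, applies $L+L'$ more times. Thus $(v_q^k)^2\leq C^m/m!$ for $k\geq t_b$. By \eqref{eqn:half},
\begin{equation*}
\frac\kappa2<\sum_{k=t_b}^{t_q}s_q^kv_q^k\leq\sum_{k=t_b}^{t_q}(v_q^k)^2\leq t_q\frac{C^m}{m!}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
For large $N$ we have $C^{J-N}(N-J)!>\rho_0^{-2N}\geq T_*$, so Lemma \ref{lem:3} gives $t_J>T_*$. Let $1\leq k\leq T_*$. Let $p\geq J$ be the largest index with $t_p>k$, and put $m=N-p$. If $m\geq1$, Lemma \ref{lem:3} applies with $q=p+1$. In every case,
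\begin{equation*}
(m+1)^m\leq C^mk,\qquad\text{so}\qquad m\leq\frac{C\log(k+2)}{\log\log(k+16)}=o(N).
\end{equation*}
For $i\leq p$ we have $w_i^k\leq\bar w_i$. Since $\omega_p(k)\leq1$, the recursion in \eqref{eqn:bounds} gives $\omega_N(k)\leq C(m+1)$. With \eqref{eqn:value}, this proves (ii). With \eqref{eqn:c}, it gives $(w_i^k)^2\leq C(m+1)$ for $i>p$. By \eqref{eqn:concave} and \eqref{eqn:input},
\begin{equation*}
0\leq\net(W^k)\leq x\prod_{i=1}^Nw_i^k\leq xe^{\varepsilon N/4}P\,C^m\sqrt k\leq xC^me^{-\varepsilon N/4}\leq e^{-\varepsilon N/5}
\end{equation*}
for large $N$. This proves (i).

If $\sigma$ is of ReLU type, then for each $k\geq1$,
\begin{equation}\label{eqn:error}
y-\net(W^k)=y-v_N^k+\sum_{i=1}^Nr_i^k\prod_{l>i}w_l^k.
\end{equation}
Each product is at most $v_N^k/v_i^k\leq y/(xP)$. Hence $\loss(W^k)\leq CNP^{-2}f(X_k)$, and \eqref{eqn:value} gives (iii).
\end{proof}

Parts (i) and (ii) show that a convergence rate for $\{f(X_k)\}$, even one that is uniform in the depth, can hold for exponentially long while the network learns nothing. The theorem also gives hard instances of every width. If the matrices $V_0$, $Y$ and $W_i^0$ are square and diagonal with positive diagonals, each subproblem of Example \ref{exam:1} separates entrywise. The off-diagonal entries stay zero, and the diagonal entries form independent chains. The proximal term matters: for $\alpha=0$, the first sweep jumps to an exponentially large $w_N$, as a gradient step of exponential size would.

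Forbidding amplification removes the obstruction, and then splitting is exponentially faster than gradient descent.

\begin{thm}\label{thm:2}
On every chain of ReLU type, the iterates of Example \ref{exam:3} satisfy $\loss(W^k)\leq CN^3/k$ for each $k\geq1$. In particular, the training time is $\mathcal{O}(N^3)$.
\end{thm}
\begin{proof}
The sign argument in Lemma \ref{lem:1} is unaffected by the cap, and so are \eqref{eqn:dissipation}, \eqref{eqn:a}, \eqref{eqn:b} and \eqref{eqn:V}. Condition \eqref{eqn:W} holds for $i=1$, and for $i\geq2$ as long as $w_i^k<1$. Hence $\Vert r_1\Vert_T\leq C$, and the proof of \eqref{eqn:K} gives $\pi_i(T)\leq C$ whenever $w_i^T<1$.

As in Lemma \ref{lem:2}, the sweeps with $w_{i+1}^k<1$ therefore contribute at most $C$ to $\Vert r_{i+1}\Vert_T^2$. At the other sweeps, \eqref{eqn:V} reads $r_{i+1}^k=r_i^{k-1}+(1+a)\Delta v_i^k$. Thus
\begin{equation*}
\Vert r_{i+1}\Vert_T^2\leq C+(\Vert r_i\Vert_T+D_i)^2,\qquad D_i^2=(1+a)^2\sum_{k\geq1}(\Delta v_i^k)^2.
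\end{equation*}
By induction, $\Vert r_i\Vert_T\leq\sqrt{Ci}+\sum_{l<i}D_l$, which is at most $C\sqrt N$ by \eqref{eqn:dissipation}. Now \eqref{eqn:sumf} gives $f(X_k)\leq CN^2/k$. The products in \eqref{eqn:error} are at most $1$, so $\loss(W^k)\leq CNf(X_k)$.
\end{proof}

We turn to arbitrary data and widths. Here the signals can rotate, and the order structure of Lemma \ref{lem:1} is lost. We use the scaled orthogonal initialization of \cite{Saxe2014}.
\begin{itemize}
\item[]\textbf{A2.} The activation is the identity, $d_1=\cdots=d_{N-1}=d$, and $W_i^0/\rho$ is orthogonal for $2\leq i\leq N-1$.
\end{itemize}

\begin{thm}\label{thm:3}
Suppose that A1 and A2 hold. There exist $\bar\eta,c,C>0$, depending only on $\rho$, $d$, $V_0$ and $Y$, with the following property. For every $\gamma>0$ and every $k\geq1$ such that $\bar k\coloneqq2+(1+\gamma)k\leq e^{cN}$, the iterates of Example \ref{exam:2} satisfy:
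\begin{itemize}
\item[(i)] $\Vert W_i^k-W_i^0\Vert\leq\bar k^{C}\rho_1^{N-i}$ for each $i$;
\item[(ii)] $\Vert W_N^k\cdots W_1^k\Vert_2\leq\rho_1^N\exp(C\log^2\bar k)$;
\item[(iii)] if $d_N=1$, then $\Vert W_N^k\cdots W_1^k\Vert_2\leq\rho_1^N\bar k^{C}$.
\end{itemize}
In particular, for $\gamma$ at most polynomial in $N$, the training time is $e^{\Omega(N)}$ for one output and $e^{\Omega(\sqrt N)}$ for several outputs.
\end{thm}

The proof needs Lemmas \ref{lem:4} and \ref{lem:5}. Put $R_i=V_i-W_iV_{i-1}$ and $h_k=\gamma\eta_k$. At each iteration,
\begin{equation}\label{eqn:linear}
R_i=W_{i+1}^\tp R_{i+1}\quad(i<N),\qquad n\gamma R_N=Y-V_N,\qquad G_i^k\coloneqq W_i^{k+1}-W_i^k=h_kR_i^k(V_{i-1}^k)^\tp.
\end{equation}
Let $\Gamma=(\Vert V_0\Vert+\Vert Y\Vert)^2$ and $\delta=\bar\eta\Gamma/n$. Comparison with the forward pass gives $f(X_0)\leq\Gamma/(2n)$. Also $\langle V_i,R_i\rangle=\langle V_{i+1},R_{i+1}\rangle-\Vert R_{i+1}\Vert^2$ and $\langle V_N,Y-V_N\rangle\leq\Vert Y\Vert^2/4$. Together with \eqref{eqn:armijo}, these facts give
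\begin{equation}\label{eqn:apriori}
\sum_{k\geq0}\sum_{i=1}^N\Vert G_i^k\Vert^2\leq\delta,\qquad\Vert V_N^k\Vert^2\leq4\Gamma,\qquad h_k\langle V_i^k,R_i^k\rangle\leq\delta/4.
\end{equation}
For a horizon $T$, define
\begin{equation*}
t=\sum_{k<T}h_k,\qquad A_i=\sum_{k<T}h_k\Vert R_i^k\Vert^2,\qquad B_i=\sum_{k<T}h_k\Vert V_i^k\Vert^2,\qquad M_i^T=\sum_{k<T}h_kR_i^k(R_i^k)^\tp.
\end{equation*}
Put $e_i=\sum_{k\geq0}\Vert G_i^k\Vert^2$ for $i\leq N-2$, and $e_{N-1}=\rho^2+\sum_{k\geq0}\Vert G_{N-1}^k\Vert^2$.

\begin{lem}\label{lem:4}
For $2\leq i\leq N-1$ and each $k$, $(W_{i+1}^k)^\tp W_{i+1}^k-W_i^k(W_i^k)^\tp\succeq2M_i^k-e_iI$.
\end{lem}
\begin{proof}
At $k=0$ the left side is zero for $i\leq N-2$, and at least $-\rho^2I$ for $i=N-1$. By \eqref{eqn:linear}, $W_{i+1}^\tp G_{i+1}=h_kR_iV_i^\tp$ and $G_iW_i^\tp=h_kR_i(V_i-R_i)^\tp$. So one step changes the left side by $2h_kR_iR_i^\tp+G_{i+1}^\tp G_{i+1}-G_iG_i^\tp$. Summing over the steps proves the claim.
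\end{proof}

The next lemma rests on the fact that once $B_i$ starts to grow with $i$, it keeps growing geometrically up to the output layer. Rotating signals are handled by the elliptical potential argument from online learning \cite{Abbasi2011}.

\begin{lem}\label{lem:5}
Let $0<\nu\leq1/(2d)$, $\delta\leq\nu/4$ and $q=1+\nu/2$. For every horizon and every $2\leq p\leq N-1$,
\begin{equation*}
B_p-(1+\nu)B_{p-1}-\nu A_p\leq16d\nu\log(3/\nu)+4\Gamma tq^{p-N}.
\end{equation*}
\end{lem}
\begin{proof}
Let $2\leq i\leq N-1$, $\mu\in[1,1+\nu]$ and $\epsilon>0$. At each iteration,
\begin{align*}
\Vert V_{i+1}\Vert^2&=\Vert W_{i+1}V_i\Vert^2+2\langle V_i,R_i\rangle+\Vert R_{i+1}\Vert^2,\\
\Vert W_{i+1}V_i\Vert^2&\geq\Vert W_i^\tp V_i\Vert^2+\langle V_i,M_iV_i\rangle-e_i\Vert V_i\Vert^2,\\
\Vert W_i^\tp V_i\Vert^2&\geq2\mu\Vert V_i\Vert^2-2\mu\langle V_i,R_i\rangle-\mu^2\Vert V_{i-1}\Vert^2.
\end{align*}
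These follow from \eqref{eqn:linear}, from Lemma \ref{lem:4}, and from $\Vert W_i^\tp V_i-\mu V_{i-1}\Vert^2\geq0$, respectively. Put $\chi_k=h_k\langle R_i^k,(M_i^k+\epsilon I)^{-1}R_i^k\rangle$. Then
\begin{equation*}
2(\mu-1)h_k\langle V_i^k,R_i^k\rangle\leq h_k\langle V_i^k,(M_i^k+\epsilon I)V_i^k\rangle+\nu^2\min\{1,\chi_k\},
\end{equation*}
by Young's inequality if $\chi_k\leq1$, and by \eqref{eqn:apriori} otherwise. Since $\det(I+Z)\geq1+\operatorname{tr}Z$ for $Z\succeq0$, we have $1+\chi_k\leq\det(M_i^{k+1}+\epsilon I)/\det(M_i^k+\epsilon I)$. Therefore
\begin{equation*}
\sum_{k<T}\min\{1,\chi_k\}\leq2\sum_{k<T}\log(1+\chi_k)\leq2d\log(1+A_i/\epsilon)\leq2d\log(1+1/\epsilon)+2dA_i.
\end{equation*}
Add the first three relations, multiply by $h_k$ and sum over $k<T$. Since $2d\nu\leq1$, we get
\begin{equation}\label{eqn:convex}
B_{i+1}-2\mu B_i+\mu^2B_{i-1}\geq A_{i+1}-\nu A_i-(\epsilon+e_i)B_i-2d\nu^2\log(1+1/\epsilon).
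\end{equation}

Now put $\epsilon_i=\nu/(8(i-p+1)^2)$, $\mu_p=1+\nu$ and $\mu_{i+1}=\mu_i-\epsilon_i-e_i$ for $p\leq i<N$. Since $\sum_i\epsilon_i\leq\nu/4$ and $\delta\leq\nu/4$, we have $\mu_i\in[q,1+\nu]$ for $i<N$, and $\mu_N\geq q-\rho^2>0$. Let $\Phi_i=B_i-\mu_iB_{i-1}-\nu A_i$. Then \eqref{eqn:convex} gives
\begin{equation*}
\Phi_{i+1}\geq\mu_i\Phi_i-2d\nu^2\log(1+1/\epsilon_i).
\end{equation*}
Put $\zeta=2d\nu^2\sum_{l\geq1}q^{-l}\log(1+8l^2/\nu)$. If $\Phi_p>\zeta$, induction shows that $\Phi_i\geq q^{i-p}(\Phi_p-\zeta)$ for all $i\geq p$. Since $\Phi_N\leq B_N\leq4\Gamma t$, in every case $\Phi_p\leq\zeta+4\Gamma tq^{p-N}$.

It remains to bound $\zeta$. We have $\log(1+8l^2/\nu)\leq2\log(3l/\nu)$. The weights $q^{-l}$ have total mass $2/\nu$, and the mean of $l$ under the normalized weights is at most $3/\nu$. Jensen's inequality gives $\zeta\leq16d\nu\log(3/\nu)$.
\end{proof}

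\begin{proof}[Proof of Theorem \ref{thm:3}]
Choose $\xi\in(0,\rho)$ so small that $\rho+\xi\leq\rho_1(1-4\rho\xi)$. We show that for a suitable $p$,
\begin{equation}\label{eqn:frozen}
\Vert W_i^T-W_i^0\Vert\leq\xi\qquad(i\leq p)
\end{equation}
holds for each $T\leq k$. Suppose that it holds at all iterations before $T$, and consider one of these iterations.

Put $H_i=W_i\cdots W_1V_0$ and $U_i=V_i-H_i$, with $H_0=V_0$. By \eqref{eqn:linear},
\begin{equation}\label{eqn:S}
U_i=S_iR_i,\qquad\text{where }S_1=I,\quad S_i=I+W_iS_{i-1}W_i^\tp.
\end{equation}
For $i\leq p$ we have $I\preceq S_i\preceq(1-(\rho+\xi)^2)^{-1}I$, and hence
\begin{equation}\label{eqn:below}
\Vert R_i\Vert\leq\rho_1^{p-i}\Vert U_p\Vert,\qquad\Vert U_i\Vert\leq\frac{\Vert U_p\Vert}{1-\rho_1^2},\qquad\Vert H_i\Vert\leq\rho_1^i\Vert V_0\Vert.
\end{equation}
The singular values of $W_p$ lie in $[\rho-\xi,\rho+\xi]$, so
\begin{equation*}
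\langle W_pU_{p-1},U_p\rangle=\Vert W_pU_{p-1}\Vert^2+\langle U_{p-1},R_{p-1}\rangle\geq(1-4\rho\xi)\Vert U_{p-1}\Vert^2.
\end{equation*}
Thus $\Vert U_{p-1}\Vert\leq\rho_1\Vert U_p\Vert$.

Put $\beta^2=\sum_{l<T}h_l\Vert U_p^l\Vert^2$ and $\iota=\sqrt t\,\rho_1^{p-1}\Vert V_0\Vert$. The bounds above give $B_p\geq\beta^2-2\beta\iota$, $B_{p-1}\leq(\rho_1\beta+\iota)^2$ and $A_p\leq\beta^2$. If $(1+\nu)\rho_1^2+\nu\leq\rho_1$, then Lemma \ref{lem:5} yields
\begin{equation}\label{eqn:beta}
(1-\rho_1)\beta^2\leq6\beta\iota+2\iota^2+16d\nu\log(3/\nu)+4\Gamma tq^{p-N}.
\end{equation}
On the other hand, \eqref{eqn:linear} and \eqref{eqn:below} give
\begin{equation}\label{eqn:move}
\Vert W_i^T-W_i^0\Vert\leq\frac{\rho_1^{p-i}\beta^2}{1-\rho_1^2}+\beta\iota\qquad(i\leq p).
\end{equation}
There exists $\theta\in(0,1)$, depending only on $\rho$, with the following property. If $\iota$ and the last two terms of \eqref{eqn:beta} are at most $\theta$, then $\beta\leq1$ and the right side of \eqref{eqn:move} is at most $\xi$.

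We fix the constants in this order. First take $\nu$ so small that the conditions on it above hold and $16d\nu\log(3/\nu)\leq\theta$. Then take $\bar\eta\leq1$ so small that $\delta\leq\min\{\nu/4,1-\rho^2\}$; note that $t\leq\bar k$. Next take $p=N-m$ with $m=\lceil C_3\log\bar k\rceil$, where $C_3$ is so large that $4\Gamma\bar kq^{-m}\leq\theta$ for all $\bar k\geq2$. Finally take $c$ so small that $2\leq\bar k\leq e^{cN}$ implies $m\leq N/4$ and $\iota\leq\theta$. Then \eqref{eqn:frozen} follows by induction on $T$.

We have $\rho_1^{-m}\leq\bar k^C$. For $i\leq p$, (i) follows from \eqref{eqn:move}. For $i>p$, it follows from the bound $\Vert W_i^k-W_i^0\Vert\leq\sqrt{k\delta}$ given by \eqref{eqn:apriori}. The same two bounds show that $\Vert W_N^k\cdots W_1^k\Vert_2\leq\rho_1^{N-m}\bar k^m$, which proves (ii).

For (iii), let $d_N=1$ and $Q=\prod_{i>p}(1+\Vert W_i\Vert_2)$. It suffices to prove that $Q\leq\bar k^C$ at iteration $k$. The scalar $S_N$ in \eqref{eqn:S} equals $1+\sum_{i=2}^N\Vert W_N\cdots W_i\Vert^2$. We claim that at each iteration up to $k$,
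\begin{equation}\label{eqn:Q}
Q\leq5^m\bar k\sqrt{S_N}.
\end{equation}
Since $1+\Vert W_N\Vert_2\leq\bar k$, this is clear if $\Vert W_i\Vert_2<4$ for $p<i<N$. Otherwise let $b$ be the first index in this range with $\Vert W_b\Vert_2\geq4$. We have $\sum_ie_i\leq1$, and $W_N$ has rank at most one. By Lemma \ref{lem:4} and Weyl's inequality, for $b\leq i<N$ the second singular value of $W_i$ is at most $1$, and $\Vert W_i\Vert_2^2\geq15$.

Let $g_{b-1}$ be a unit top right singular vector of $W_b$, and put $g_i=W_ig_{i-1}$. Suppose that $\Vert g_i\Vert\geq2\Vert g_{i-1}\Vert$, as holds for $i=b$. Then the component of $g_i$ orthogonal to the top left singular vector of $W_i$ has norm at most $\Vert g_i\Vert/2$. By Lemma \ref{lem:4},
\begin{equation*}
\Vert g_{i+1}\Vert^2\geq\Vert W_i^\tp g_i\Vert^2-\Vert g_i\Vert^2\geq\big(\tfrac34\Vert W_i\Vert_2^2-1\big)\Vert g_i\Vert^2\geq\tfrac12\Vert W_i\Vert_2^2\Vert g_i\Vert^2\geq4\Vert g_i\Vert^2.
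\end{equation*}
By induction, $\sqrt{S_N}\geq\Vert g_N\Vert\geq\prod_{b\leq i<N}(\Vert W_i\Vert_2/\sqrt2)$, and \eqref{eqn:Q} follows.

If $S_N<\bar k$ at iteration $k$, we are done. Otherwise let $l\leq k$ be the first iteration with $S_N\geq\bar k$. Initially $Q\leq2^m$, and one step multiplies $Q$ by at most $2^m$. So \eqref{eqn:Q} gives $Q\leq10^m\bar k^{3/2}$ at iteration $l$. After decreasing $c$, this implies $\Vert W_N^l\cdots W_1^l\Vert_2\leq1$. From \eqref{eqn:linear} and \eqref{eqn:S} we obtain, as in \cite{Innocenti2024},
\begin{equation*}
f(X_l)=\frac{\gamma\Vert Y-\net(W^l)\Vert^2}{2(n\gamma+S_N)}\leq\frac{\gamma\Gamma}{2\bar k}\leq\frac{\Gamma}{2k}.
\end{equation*}
By \eqref{eqn:armijo} and the Cauchy-Schwarz inequality, each weight matrix moves by at most $\sqrt\Gamma$ between iterations $l$ and $k$. Hence $Q\leq(1+\sqrt\Gamma)^m10^m\bar k^{3/2}\leq\bar k^C$ at iteration $k$.
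\end{proof}

One might hope that weight decay prevents amplification, as the cap does. It does not, and the next result applies to every algorithm that minimizes the regularized objective globally. Its assumptions on $\sigma$ hold for tanh, ReLU, GELU and SiLU.

\begin{thm}\label{thm:4}
Suppose that $\sigma$ is Lipschitz, $\sigma(0)=0$, and $\sigma$ has a positive right derivative at $0$. Let all hidden widths be at least $2d_N$. There exists $c>0$, depending only on $\sigma$ and $Y$, such that if $\lambda,\gamma>0$ and $2+\gamma/\lambda\leq e^{cN}$, then every global minimizer of $f(X)+\frac\lambda2\sum_{i=1}^N\Vert W_i\Vert^2$ satisfies $\Vert\net(W)\Vert\leq2^{-N}\Vert V_0\Vert$.
\end{thm}
\begin{proof}
Choose $\mu,z_*>0$ such that $\sigma(z)\geq\mu z$ on $[0,z_*]$. Put $m=\lceil\log_4(2+\gamma/\lambda)\rceil$. Then $m\leq3cN$, which is less than $N$ for small $c$. We construct a point that uses only the first $2d_N$ neurons of the top $m$ hidden layers.

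Let $Y_+$ and $Y_-$ be the entrywise positive and negative parts of $Y$, and let $K=\Vert Y\Vert/(\mu z_*)$. Take $V_N=Y$ and $W_N=K(I,-I)$, and let $V_{N-1}$ be $Y_+/K$ stacked on $Y_-/K$. For $i=N-1,\ldots,N-m+1$, the intermediate value theorem gives $Z_i$ with $\sigma(Z_i)=V_i$ and $0\leq Z_i\leq V_i/\mu$ entrywise. Take $W_i=(2/\mu)I$ and $V_{i-1}=\mu Z_i/2\leq V_i/2$. Set all other variables to zero.

The only nonzero residual is $V_{N-m}$, whose norm is at most $2^{1-m}\mu z_*$. So the regularized objective at this point is at most $C\lambda m+C\gamma4^{-m}\leq C\lambda m$. Every global minimizer therefore has $\sum_i\Vert W_i\Vert^2\leq Cm$. If $L\geq1$ is a Lipschitz constant of $\sigma$, the inequality of arithmetic and geometric means gives
\begin{equation*}
\Vert\net(W)\Vert\leq\Vert V_0\Vert\prod_{i=1}^NL\Vert W_i\Vert\leq(CL^2m/N)^{N/2}\Vert V_0\Vert\leq2^{-N}\Vert V_0\Vert
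\end{equation*}
when $c$ is small enough.
\end{proof}

This failure is due to the splitting. For example, take ReLU, all widths equal to $d$, and a nonnegative $Y$ formed by some rows of $V_0$. Then identity hidden layers give $\loss=0$ with $\sum_i\Vert W_i\Vert^2\leq Nd$. So every minimizer of the unsplit regularized loss has $\loss\leq\lambda Nd/2$, which is small when $\lambda\ll1/(Nd)$.

\section{Conclusions}
\label{sec:5}
Splitting the layers with quadratic penalties does not by itself remove the vanishing gradient problem. In the settings of Theorems \ref{thm:1} and \ref{thm:3}, $k$ iterations train only the top $\mathcal{O}(\log k)$ layers. On ReLU and linear chains, proximal BCD needs $P^{-2+o(1)}$ sweeps where gradient descent needs $\mathcal{O}(P^{-1})$ steps, although its objective decreases quickly throughout. A cap on the weights reduces this to $\mathcal{O}(N^3)$.

Our lower bounds on the training time cover nonlinear chains and wide linear networks with orthogonal initial weights. They do not cover wide nonlinear networks with Gaussian initial weights, other initializations of the auxiliary variables in BCD, or ADMM-type methods. For linear networks with several outputs we obtain only $e^{\Omega(\sqrt N)}$, and we expect the truth to be $e^{\Omega(N)}$. It is also open whether a spectral norm cap gives a polynomial training time for wide networks.

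\end{document}
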